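# Minimax Accuracy of the Warm-Started Graph Allen–Cahn Scheme in Dimensions Two and Three

Claude

*Autonomous unpublished manuscript*

**Abstract** The graph Allen–Cahn scheme classifies data by descending a nonconvex Ginzburg–Landau energy. Luo and Bertozzi found graph-independent stepsizes for which it is stable, and left open how accurate its output is.

We study this question for two classes on a random geometric graph over a closed $d$-dimensional manifold. The class boundary is $C^2$, there are $n$ labels with flip probability bounded away from $1/2$, and there are at least polynomially many unlabeled nodes. Each label is copied to the nodes in a small ball, the parameters are tuned to $n$, and the scheme starts from a coarse majority vote. For $d=2,3$ and every stepsize in the range of the maximum principle, we prove that with high probability the iterates classify correctly all nodes farther than $C(\log n/n)^{2/(d+1)}$ from the boundary. This is the minimax rate, including the logarithm, and the number of iterations needed does not depend on the graph size. With a slightly smaller stepsize range, the result survives spectral truncation to polynomially many eigenvectors. For $d\ge4$ we obtain the rate $(\log n/n)^{1/(d-1)}$ without truncation. For noisy labels and every $d\geq 2$, these rates beat all rules that average the labels with nonnegative, label-independent weights.

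## 1 Introduction

This paper relates a diffuse interface algorithm on graphs to the statistical theory of boundary estimation. We begin with a short account of each.

Bertozzi and Flenner [3] proposed to classify the nodes of a weighted graph by minimizing

$$F(u)=\frac\epsilon2\, u^TLu+\frac1\epsilon\sum_i W(u(i))+\frac\eta2\sum_{i\in Z'}(u(i)-y(i))^2. \tag{1}$$

Here $Lu(i)=\sum_jw_{ij}(u(i)-u(j))$ is the unnormalized Laplacian, $W(x)=\frac14(x^2-1)^2$, and $y(i)=\pm1$ is given on the fidelity set $Z'$. Let $\Lambda$ be the diagonal indicator matrix of $Z'$. The graph Allen–Cahn scheme is

$$\frac{u^{k+1}-u^k}{dt}=-\epsilon Lu^{k+1}-\frac1\epsilon W'(u^k)-\eta\Lambda(u^k-y), \tag{2}$$

and the predicted class of node $i$ is the sign of $u^k(i)$. Under *spectral truncation*, each new iterate is projected onto the first $m$ eigenvectors of $L$.

Luo and Bertozzi [13] used a maximum principle to show that (2) is bounded and decreases the energy under a graph-independent stepsize condition. They did not characterize the quality of the state reached, and they asked how classification accuracy depends on the stepsize. The difficulty is that (1) is nonconvex, and the evolution can freeze far from a good partition [19].

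Later work gives continuum limits of the energy [18], convergence of a fidelity-forced scheme as its time step vanishes [4], and convergence of the related MBO dynamics to mean curvature flow [12]. The statistical guarantees we know of concern global minimizers. The graph total variation classifier is consistent [7], graph total variation regression has error $n^{-1/d}$ up to logarithms [16], and rates are available for adversarial training [15]. We know of no error rate for the iterates of (2).

On the statistical side, $n$ samples determine a $C^2$ boundary to within $(\log n/n)^{2/(d+1)}$ in the uniform sense [10, 14]. This is much smaller than the spacing $n^{-1/d}$ of the samples. The classical estimators reach this rate by searching over families of smooth boundaries. Arias-Castro and Donoho [2] posed the challenge of proving that methods based on nonlinear PDEs outperform linear smoothing near edges. Our results give an instance of this for classification.

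We work with a $C^2$ class boundary on a closed manifold, bounded label noise, and many unlabeled nodes. Labels are shared within small balls, the parameters are tuned, and the initial guess is correct far from the boundary. Under these assumptions, stated precisely in Section 2.1, our contributions are the following.

- For $d=2,3$, the iterates of (2) attain the minimax rate, simultaneously for all $dt\le\epsilon/(2+\epsilon\eta)$. The number of iterations needed is independent of the graph size.
- For $d\ge4$, they attain the rate $(\log n/n)^{1/(d-1)}$.
- For $d=2,3$ and $dt\le\epsilon/3$, the spectrally truncated scheme attains the minimax rate with a number of eigenvectors independent of the graph size.
- With noisy labels, averaging rules such as Laplace learning have worst-case error at least $cn^{-1/d}$.

Section 2 states the main result and reduces it to the existence of a chain of barriers, which Section 3 constructs. Section 4 treats spectral truncation, and Section 5 proves the lower bounds. Section 6 discusses limitations. Two standard facts about random geometric graphs are proved in the Appendix.

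We use the following notation.

- $N$ is the number of nodes and $n$ the number of labels.
- $\tau=dt/\epsilon$.
- Inequalities between vectors are componentwise. A function on the manifold is identified with its values at the nodes.
- For vectors, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure on the nodes.

## 2 Maximum Principle and Accuracy Estimates

### 2.1 Setting and Main Result

Let $\mathcal M\subset\mathbb R^D$ be a smooth closed connected submanifold of dimension $d\ge2$, with induced metric $g_0$. Let $x_1,\dots,x_N$ be independent samples from a smooth positive density $\rho$ on $\mathcal M$. Let $J\ge0$ be Lipschitz on $[0,\infty)$, supported in $[0,1]$ and positive on $[0,\frac12]$. The weights are

$$w_{ij}=\frac{2J(|x_i-x_j|/h)}{\sigma_JNh^{d+2}},\qquad \sigma_J=\int_{\mathbb R^d}J(|v|)v_1^2\,dv .$$

We write $|x-x'|$ for Euclidean distance. The symbols $\operatorname{dist}$, $B(o,t)$, $\nabla$ and $\Delta$ refer to the metric $g=\rho^{-1}g_0$. The two distances are comparable, so we can fix $C_1$ with $\operatorname{dist}(x,x')<C_1|x-x'|$ for $x\ne x'$.

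Fix $\theta\in(0,1]$. Fix $r>0$ so small that balls of radius $4r$ are strongly convex normal neighborhoods on which the distance to the center is convex. The first $n$ points carry labels $\xi_j\in\{-1,1\}$. The pairs $(x_j,\xi_j)$ are i.i.d. and independent of the other points. We assume:

**(A1)** $\mathcal M$ is the disjoint union of two open sets $\Omega_\pm$ and their common boundary $\Gamma$, a $C^2$ hypersurface. At each point of $\Gamma$ there are two tangent balls of radius $r$, one in $\Omega_+$ and one in $\Omega_-$.

**(A2)** With $y^*=\pm1$ on $\Omega_\pm$, we have $y^*(x)\,\mathbb E[\xi_j\mid x_j=x]\ge\theta$ for $x\notin\Gamma$.

Every $C^2$ boundary satisfies (A1) for some $r$. Assumption (A2) is Massart's noise condition. It requires no regularity of the flip probability.

For positive constants $A,s,K$, set

$$\delta=K\Big(\frac{\log n}{n}\Big)^{\beta},\qquad \epsilon=s\delta,\qquad \eta=\frac A{n\delta^d},\qquad \beta=\min\Big\{\frac2{d+1},\frac1{d-1}\Big\}. \tag{3}$$

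The fidelity set $Z'$ consists of the nodes $i$ with $|x_i-x_j|\le\delta$ for some $j\le n$. We put $y(i)=\xi_j$ for the smallest such $j$. Since $n\delta^d\to0$, these balls cover a vanishing fraction of $\mathcal M$. On the graph we assume

$$h\le\delta^2/\log n,\qquad Nh^{d+4}\ge\log N. \tag{4}$$

This can be arranged whenever $N$ exceeds a fixed power of $n$.

An initial condition $u^0\in[-1,1]^N$ is *admissible* if $u^0(i)=y^*(x_i)$ whenever $\operatorname{dist}(x_i,\Gamma)\ge r/2$. It may depend on the data, and it is arbitrary on a neighborhood of $\Gamma$ of fixed width.

**Proposition 1 (Accuracy of the Graph Allen–Cahn Scheme)** *There are constants $A,s,K,C_*,n_0$, depending only on $\mathcal M,\rho,J,r,\theta$, with the following property. Assume (A1), (A2), (3), (4) and $n\ge n_0$. With probability at least $1-1/n$, for every admissible $u^0$, every $0<dt\le\epsilon/(2+\epsilon\eta)$ and every $k\ge C_*/(\epsilon\,dt)$, the iterates of (2) satisfy*

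$$y^*(x_i)\,u^k(i)\ge0.9\qquad\text{whenever }\operatorname{dist}(x_i,\Gamma)\ge C_*\delta. \tag{5}$$

The stepsize range contains the range $dt\le\epsilon/(2+\eta)$ of [13]. So in this setting the stepsize can affect the final label only within distance $C_*\delta$ of $\Gamma$.

*Remark:* An admissible $u^0$ is easy to compute. Let $u^0(i)$ be the sign of $\sum_{j\le n}\xi_j\mathbf 1\{|x_j-x_i|\le r/(2C_1)\}$. For a fixed center at distance at least $r/2$ from $\Gamma$, the mean of this sum has the correct sign and size at least $c\theta n$. By the Vapnik–Chervonenkis inequality for Euclidean balls, $u^0$ is admissible except with probability exponentially small in $n$.

*Remark:* The tangent balls bound the curvature and the area of $\Gamma$, so $\{\operatorname{dist}(\cdot,\Gamma)\le t\}$ has probability at most $Ct$. With the initial guess above, the expected fraction of misclassified nodes is therefore $O(\delta)$.

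In the proofs, $C$ and $c$ denote positive constants depending only on $\mathcal M,\rho,J,r,\theta$, and $A$ is one such constant. They do not depend on $s$ or $K$. We choose $s$ small, then $K$ large, then $n_0$ large. By (3), $n\delta^{d-1}\ge K\log n$, so $\epsilon\eta\to0$.

### 2.2 Comparison with Barriers

Fix $u_{\max}\in\{1,1.1\}$. We use $u_{\max}=1$ for (2), and the other value only in Section 4. Let $f(x)=x-x^3$ for $|x|\le u_{\max}$, and extend $f$ affinely to a $C^{1,1}$ function on $\mathbb R$. Define

$$R=(I+\tau\epsilon^2L)^{-1},\qquad T(v)=R\big[v+\tau f(v)+\tau\epsilon\eta\Lambda(y-v)\big],$$

$$\operatorname{res}(v)=-\epsilon^2Lv+f(v)+\epsilon\eta\Lambda(y-v).$$

Then

$$T(v)-v=\tau R\operatorname{res}(v). \tag{6}$$

The maximum principle [13, Proposition 3] states that $\min v\le Rv\le\max v$. Hence $T$ preserves order whenever

$$\tau\,(3u_{\max}^2-1+\epsilon\eta)\le1. \tag{7}$$

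For $u_{\max}=1$ this is the stepsize condition of Proposition 1. Since $\operatorname{res}(1)\le0\le\operatorname{res}(-1)$, the map $T$ then preserves $[-1,1]^N$, and there (2) reads $u^{k+1}=T(u^k)$.

**Lemma 1** *Assume (7), and suppose that $u^{k+1}\ge T(u^k)-\tau\epsilon/4$ for all $k$. If $\operatorname{res}(U)\ge\epsilon$ and $u^{k_0}\ge U$, then $u^k\ge U+\epsilon/6$ for all $k\ge k_0+2/\tau$.*

*Proof* We have $f'-\epsilon\eta\ge-3$ and $L1=0$. So $\operatorname{res}(U+\alpha)\ge\epsilon/2$ for every constant $\alpha\in[0,\epsilon/6]$. If $u^k\ge U+\alpha$, then (6) gives

$$u^{k+1}\ge T(U+\alpha)-\tau\epsilon/4\ge U+\alpha+\tau\epsilon/4 .$$

By induction, $u^k\ge U+\min\{\epsilon/6,\,(k-k_0)\tau\epsilon/4\}$. □

### 2.3 Proof of Accuracy

Let $\mathcal O$ be a nonrandom $\delta$-net of the set $\{o:B(o,r)\subset\Omega_+\}$, consisting of at most $C\delta^{-d}$ points of that set. Let

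$$\mathcal T=\{r/4+l\,s\epsilon^2:\ l=0,1,2,\dots\}\cap[r/4,\ r-C_1\delta].$$

For large $n$ we have $|\mathcal O||\mathcal T|\le n^3$. The next proposition, proved in Section 3, describes a ball of the phase $+1$ that can expand through the noisy labels without being pinned.

**Proposition 2 (Chain of Barriers)** *With probability at least $1-Cn^{-2}$, for every $o\in\mathcal O$ there are vectors $U_t$, $t\in\mathcal T$, with the following properties, for either value of $u_{\max}$.*

*(a) $\operatorname{res}(U_t)\ge\epsilon$.*

*(b) $\|U_t-U_{t'}\|_\infty\le\epsilon/6$ for consecutive $t,t'\in\mathcal T$.*

*(c) $U_{r/4}\le1$ everywhere, and $U_{r/4}\le-1$ outside $B(o,r/2)$.*

*(d) $U_t(i)\ge0.9$ if $\operatorname{dist}(x_i,o)\le t-\delta$.*

*Proof (Proposition 1)* Fix $o\in\mathcal O$. An admissible $u^0$ equals $1$ on $B(o,r/2)$, so $u^0\ge U_{r/4}$ by (c). By Lemma 1, (a) and (b), the iterates pass from each barrier to the next in at most $\lceil2/\tau\rceil$ steps, and stay above it afterwards. Let $t$ be the largest element of $\mathcal T$, so that $t\ge r-(C_1+1)\delta$. Then

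$$u^k\ge U_t\qquad\text{for all }k\ge \frac{C}{s\tau\epsilon^2}=\frac{C}{s\epsilon\,dt}.$$

Let $x_i\in\Omega_+$ satisfy $\operatorname{dist}(x_i,\Gamma)\ge(C_1+3)\delta$. There is a ball $B(o',r)\subset\Omega_+$ with $\operatorname{dist}(x_i,o')\le r-(C_1+3)\delta$. Indeed, take $o'=x_i$ if $\operatorname{dist}(x_i,\Gamma)\ge r$, and otherwise take the tangent ball at a point of $\Gamma$ nearest to $x_i$. Choose $o\in\mathcal O$ within $\delta$ of $o'$. Then $\operatorname{dist}(x_i,o)\le t-\delta$, and (d) gives $u^k(i)\ge0.9$.

Changing the signs of $u$ and of the labels gives the statement on $\Omega_-$. □

## 3 Construction of the Barriers

We first explain the scaling. The labels push an interface with a mean force of order $A$, which exceeds its curvature. Pointwise, the force is much larger than its mean and may have the wrong sign. An interface of width $\epsilon$ can absorb these fluctuations by bending over a lateral length of order $\sqrt\epsilon$. It then feels the average force in a slab of thickness $\delta$ and radius about $\sqrt\delta$. By (3), this slab contains at least of order $\log n$ labels.

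This is the picture behind Larkin's theory of collective pinning [11]. To make it rigorous we use a shifted profile with a first order corrector, a device from the study of bistable fronts [1, 6]. The new ingredient is a random shift that solves an elliptic equation on the interface.

We use one fact about the graph in this section. It is a standard consistency estimate (see [5, 9]), proved in the Appendix.

**Lemma 2** *There is a smooth vector field $V$ on $\mathcal M$ such that the operator $\mathcal A=\Delta+V\cdot\nabla$ has the following property. With probability at least $1-N^{-2}$,*

$$|L\phi(i)+\mathcal A\phi(x_i)|\le Ch\|\phi\|_{C^3}\qquad\text{for all $i$ and all }\phi\in C^3(\mathcal M).$$

### 3.1 Smoothing the Fidelity Term

For $\kappa\in(0,\frac14)$, choose smooth radial functions $\chi,\chi^\sharp:\mathbb R^D\to[0,1]$ as follows. The function $\chi$ equals $1$ for $|v|\le1-\kappa$ and vanishes for $|v|\ge1$. The function $\chi^\sharp$ equals $1$ for $1-\kappa\le|v|\le1$ and vanishes for $\big||v|-1\big|\ge2\kappa$. Put

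$$\bar\chi(v)=\chi^\sharp(v)+\kappa\exp\big(-\sqrt{1+|v|^2}\big).$$

For $j\le n$ and $x\in\mathcal M$, let $\chi_j(x)=\chi((x-x_j)/\delta)$ and $\bar\chi_j(x)=\bar\chi((x-x_j)/\delta)$.

For small $\delta$ we have $\mathbb E\chi_j(x)\ge c_0\delta^d$ and $\mathbb E\bar\chi_j(x)\le C'\kappa\delta^d$, where $c_0$ and $C'$ do not depend on $\kappa$. Fix $\kappa$ so that

$$\mathbb E\bar\chi_j(x)\le\theta c_0\delta^d/10. \tag{8}$$

By construction,

$$\big|\mathbf 1\{|x-x_j|\le\delta\}-\chi_j\big|\le\bar\chi_j,\qquad \delta^l\big(|\nabla^l\chi_j|+|\nabla^l\bar\chi_j|\big)\le C\bar\chi_j\quad(0\le l\le3). \tag{9}$$

Since $\log\bar\chi$ is Lipschitz, moving $x$ or $x_j$ by $2\delta$ changes $\bar\chi_j(x)$ by at most a constant factor. Set

$$\nu=n\delta^d,\qquad H=\eta\sum_{j\le n}\bar\chi_j .$$

The function $H$ will dominate all errors produced near the labels.

**Lemma 3** *With probability at least $1-n^{-2}$, we have $\delta H\le s^2$ on $\mathcal M$.*

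*Proof* For fixed $x$, the variables $\bar\chi_j(x)$ are independent, lie in $[0,2]$, and have total mean at most $C\nu\le1$. Chernoff's bound and a union bound over a $\delta$-net give $\sum_j\bar\chi_j\le C\log n$ on $\mathcal M$ with the stated probability. Hence $\delta H\le C\log n/(n\delta^{d-1})\le C/K\le s^2$. □

Let $I_j=1$ if $|x_j-x_{j'}|\le2\delta$ for some $j'<j$, and $I_j=0$ otherwise. Put $\tilde\xi_j=\xi_j$ if $I_j=0$, and $\tilde\xi_j=-1$ if $I_j=1$. Thus a label that overlaps an earlier one is counted against us.

Fix $o\in\mathcal O$ and $t\in\mathcal T$, and write $z=\operatorname{dist}(\cdot,o)$. Let $\gamma:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,r/8]$ and to $0$ on $[r/4,\infty)$. Define $\gamma_t=\gamma(z-t)$ and

$$a=\gamma_t\,\eta\sum_j\chi_j,\qquad b=\gamma_t\,\eta\sum_j\tilde\xi_j\chi_j-5H .$$

By (9),

$$\delta^l\big(|\nabla^la|+|\nabla^lb|+|\nabla^lH|\big)\le CH\qquad(0\le l\le3). \tag{10}$$

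Finally, put $c_*=3/\sqrt2$. Let $C_0$ be the supremum of $|\mathcal Az|$ over all centers $o\in\mathcal M$ and all points with $r/8\le z\le2r$. We define $A$ by

$$c_*\theta c_0A/4=C_0+2c_* . \tag{11}$$

### 3.2 Averaging the Labels along a Sphere

Let $\Delta_t$ be the Laplacian of the geodesic sphere $S_t=\{z=t\}$. Set

$$\ell^2=s\epsilon,\qquad G=(I-\ell^2\Delta_t)^{-1}=\int_0^\infty e^{-\mu}\exp(\mu\ell^2\Delta_t)\,d\mu .$$

The operator $G$ is nonrandom, preserves positivity and fixes constants. For large $n$ we have $\delta\le\ell\le1$. The spheres belong to a compact family of smooth Riemannian manifolds, so heat kernel bounds and interior elliptic estimates [8] hold on them with uniform constants.

**Lemma 4** *With probability at least $1-n^{-5}$, we have $c_*Gb\ge C_0+2c_*$ and $GH\le C$ everywhere on $S_t$.*

*Proof* Fix $x\in S_t$ and let $X_j=G\bar\chi_j(x)$. Put $\sigma=\delta/\ell$ if $d=2$, and $\sigma=\delta^2/\ell^2$ if $d\ge3$. Then $\nu/\sigma$ equals $s\,n\delta^{3/2}$ in the first case and $s^2n\delta^{d-1}$ in the second. By (3),

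$$\nu/\sigma\ge s^2K\log n. \tag{12}$$

*Moments.* The heat kernel of $S_t$ at time $t'$ is at most $C(1+t'^{-(d-1)/2})$, and $\int_{S_t}\bar\chi_j\le C\delta^{d-1}$. Therefore

$$\exp(\mu\ell^2\Delta_t)\bar\chi_j(x)\le C\min\Big\{1,\ \delta^{d-1}+\Big(\frac{\delta^2}{\mu\ell^2}\Big)^{(d-1)/2}\Big\}\le C\sigma\Big(1+\frac1\mu\Big).$$

By (8), the left side has mean at most $C\delta^d$. For integers $l\ge1$, Minkowski's inequality gives

$$(\mathbb EX_j^l)^{1/l}\le(C\delta^d)^{1/l}(C\sigma)^{1-1/l}\int_0^\infty e^{-\mu}\big(1+\mu^{1/l-1}\big)\,d\mu .$$

The integral is at most $2l$, so $\mathbb EX_j^l\le l!\,C\delta^d(C\sigma)^{l-1}$. By Bernstein's inequality, i.i.d. variables $Y_j$ with $|Y_j|\le CX_j$ satisfy

$$\mathbb P\Big(\Big|\sum_j(Y_j-\mathbb EY_j)\Big|>\alpha\nu\Big)\le2\exp(-c\alpha^2\nu/\sigma),\qquad0<\alpha\le1. \tag{13}$$

Below, $\alpha$ is a small constant independent of $s$ and $K$. Each estimate holds outside an event of probability at most $2\exp(-c\alpha^2\nu/\sigma)$. First, (13) gives $\sum_jX_j\le C\nu$, that is, $GH(x)\le C$.

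*The mean force.* Since $\gamma_t=1$ on $S_t$, $\tilde\xi_j\ge\xi_j-2I_j$ and $\chi_j\le C\bar\chi_j$,

$$\eta^{-1}Gb(x)\ge\sum_jG(\xi_j\chi_j-5\bar\chi_j)(x)-C\sum_jI_jX_j. \tag{14}$$

All points of $\mathcal M$ within Euclidean distance $\delta$ of $S_t$ lie in $B(o,r)\subset\Omega_+$. By (A2) and (8), the first sum in (14) has mean at least $\theta c_0\nu/2$. By (13), it is at least $(\theta c_0/2-\alpha)\nu$.

*Overlaps.* Let $Q_j=I_j\min\{\alpha X_j/\sigma,1\}$. Then

$$\sum_jI_jX_j\le\sum_jX_j\mathbf 1\{X_j>\sigma/\alpha\}+\frac\sigma\alpha\sum_jQ_j .$$

The first sum on the right has mean at most $n\alpha\,\mathbb EX_1^2/\sigma\le C\alpha\nu$. By (13), it is at most $C\alpha\nu$.

For the second sum, let $\mathbb E_j$ denote expectation given $x_1,\dots,x_{j-1}$. Since $0\le Q_j\le1$, we have $\mathbb E_je^{Q_j}\le\exp(2\mathbb E_jQ_j)$. Hence $\exp\sum_j(Q_j-2\mathbb E_jQ_j)$ has mean at most $1$. Outside an event of probability $\exp(-\alpha^2\nu/\sigma)$, Markov's inequality gives

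$$\frac\sigma\alpha\sum_jQ_j\le2\sum_j\mathbb E_j[I_jX_j]+\alpha\nu .$$

If $|x_j-x_{j'}|\le2\delta$, then $X_j\le CX_{j'}$. For $j'<j$ this event has conditional probability at most $C\delta^d$. Thus

$$\sum_j\mathbb E_j[I_jX_j]\le C\nu\sum_{j'}X_{j'}\le C\nu^2 .$$

Since $\nu\to0$, we conclude that $\sum_jI_jX_j\le C\alpha\nu$. Taking $\alpha$ small in (14) and using $\eta\nu=A$, we get $Gb(x)\ge\theta c_0A/3$.

*All points of $S_t$.* The interior gradient estimate for $\delta^2\Delta_tGv=(\delta/\ell)^2(Gv-v)$ gives $|\nabla Gv|\le C\|v\|_\infty/\delta$. Since $|b|+H\le C\delta^{-d}$, the functions $Gb$ and $GH$ are $Cn^2$-Lipschitz. Apply the estimates above on an $n^{-3}$-net of $S_t$. By (12), the total failure probability is at most $n^{-5}$ when $K$ is large. This gives $GH\le C$ and $Gb\ge\theta c_0A/4$ on $S_t$, and (11) finishes the proof. □

From now on we assume that the conclusions of Lemmas 2 and 3 hold, and that the conclusion of Lemma 4 holds for all $(o,t)\in\mathcal O\times\mathcal T$. This has probability at least $1-Cn^{-2}$. The rest of the section is deterministic.

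Define the shift $\psi=\psi_t=c_*\ell^2Gb$. It satisfies

$$\Delta_t\psi+c_*b=c_*Gb\qquad\text{on }S_t. \tag{15}$$

So bending the sphere by $\psi$ replaces the force $b$ by its average $Gb$. Using polar coordinates at $o$, we regard $\psi$ as a function of the angle alone, constant along geodesic rays.

**Lemma 5** *We have $\psi\ge0$, and $\epsilon^{l-1}|\nabla^l\psi|\le Cs$ for $0\le l\le3$ on $\{r/8\le z\le2r\}$. For consecutive $t,t'\in\mathcal T$, we have $|\psi_t-\psi_{t'}|\le C|t-t'|$.*

*Proof* Lemma 4 and $|b|\le CH$ give $0\le\psi\le C\ell^2=Cs\epsilon$. On $S_t$,

$$\delta^2\Delta_t\psi-(\delta/\ell)^2\psi=-c_*\delta^2b .$$

By (10) and Lemma 3, $\delta^l|\nabla^l(\delta^2b)|\le Cs^2\delta=Cs\epsilon$ for $l\le2$. Schauder estimates on balls of radius $\delta$ give $|\nabla^l\psi|\le Cs\epsilon\delta^{-l}$ for $l\le3$. This proves the first claim.

In the angular variables, the coefficients of $\Delta_t$ are smooth in $t$, and

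$$(I-\ell^2\Delta_t)(\psi_t-\psi_{t'})=c_*\ell^2\big(b|_{S_t}-b|_{S_{t'}}\big)+\ell^2(\Delta_t-\Delta_{t'})\psi_{t'} .$$

Both cutoffs equal $1$ near these spheres, so $b$ is unambiguous here. The right side is at most $C\ell^2|t-t'|(H|_{S_t}/\delta+1/\epsilon)$ in absolute value. Apply $G$, and use $GH\le C$ and $\ell^2\le\epsilon\le\delta$. □

### 3.3 The Barrier

Let $q(\zeta)=\tanh(\zeta/\sqrt2)$ and $p(\zeta)=q(\zeta)+\zeta q'(\zeta)$. Direct calculation gives

$$q''+f(q)=0,\qquad f'(q)=2c_*q'-2,\qquad p''+f'(q)p=-2q, \tag{16}$$

$$|q''|\le\sqrt2\,q',\qquad 0<q'\le Ce^{-\sqrt2|\zeta|}. \tag{17}$$

Fix a smooth nondecreasing function $\Theta$ that is the identity on $[-r/16,r/16]$ and is constant on each of $(-\infty,-r/8]$ and $[r/8,\infty)$. Set

$$\Psi=\psi+\psi^2/\epsilon,\qquad \Phi=\Theta(t-z+\Psi),\qquad \zeta=\Phi/\epsilon .$$

The term $\psi^2/\epsilon$ will compensate for the error in the eikonal equation $|\nabla\Phi|=1$.

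By Lemma 5, $0\le\Psi\le\epsilon$. So $\Phi$ is constant near $o$ and for $z\ge t+r/4$, and it extends smoothly to $\mathcal M$. It satisfies

$$|\nabla\Phi|\le C,\qquad \epsilon|\nabla^2\Phi|+\epsilon^2|\nabla^3\Phi|\le Cs. \tag{18}$$

Call $\{|t-z+\Psi|\le r/16\}$ the *layer*. On the layer, $\gamma_t=1$ and $r/8\le z\le2r$. Since $\nabla z\perp\nabla\psi$, we also have there

$$|\nabla\Phi|^2-1=(1+2\psi/\epsilon)^2|\nabla\psi|^2\le Cs^2. \tag{19}$$

Off the layer, $|\zeta|\ge r/(16\epsilon)$, so the derivatives of $q$ and $p$ are $O(e^{-c/\epsilon})$.

The barrier is

$$U=U_t=q(\zeta)+\epsilon w-\epsilon,\qquad w=\tfrac12\big(b-a\,p(\zeta)\big). \tag{20}$$

By (10), (18) and Lemma 3,

$$|U-q(\zeta)|\le C\epsilon(1+H)\le Cs,\qquad \|U\|_{C^3}\le C\epsilon^{-3}. \tag{21}$$

**Lemma 6** *At every node, $\eta\Lambda(y-U)\ge b-aU+H$.*

*Proof* At a node $x$, let $\mathcal J=\{j\le n:|x-x_j|\le\delta\}$. By (9), $\eta|\mathcal J|\le CH$. The smallest $j\in\mathcal J$ has $\tilde\xi_j\le y$, and every other $j\in\mathcal J$ has $\tilde\xi_j=-1$. Since $-1-U\le Cs$,

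$$\eta\Lambda(y-U)\ge\eta\sum_{j\in\mathcal J}(\tilde\xi_j-U)-H\ge\eta\sum_j\chi_j(\tilde\xi_j-U)-4H .$$

The second inequality uses (9) and $|\tilde\xi_j-U|\le3$.

Where $\gamma_t<1$ we have $\zeta\le-r/(16\epsilon)$, hence $|1+U|\le Cs$. There we also have $\eta\Lambda(y-U)\ge-Cs\,\eta|\mathcal J|\ge-4H$. Averaging the two bounds with weights $\gamma_t$ and $1-\gamma_t$ proves the lemma. □

**Lemma 7** *On $\mathcal M$ we have $\epsilon^2\mathcal AU+f(U)+\epsilon(b-aU+H)\ge\frac32\epsilon$.*

*Proof* Throughout, $q$, $p$ and their derivatives are evaluated at $\zeta$. The chain rule gives

$$\epsilon^2\mathcal A[q(\zeta)]=q''|\nabla\Phi|^2+\epsilon q'\mathcal A\Phi,$$

$$2\epsilon^2\mathcal Aw=\epsilon^2\mathcal Ab-\epsilon^2p\,\mathcal Aa-2\epsilon p'\,\nabla a\cdot\nabla\Phi-\epsilon ap'\mathcal A\Phi-ap''|\nabla\Phi|^2 .$$

In the second formula, the first four terms are $O(sH)$ by (10), (18) and $\epsilon=s\delta$. The last term is $-ap''+O(sH)$, by (19) on the layer and by the decay of $p''$ off it. By (21),

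$$f(U)=f(q)+\epsilon f'(q)(w-1)+O\big(s\epsilon(1+H)\big),\qquad aU=aq+O(sH).$$

By (16),

$$-\tfrac12ap''+f'(q)w+b-aq=c_*bq' .$$

Adding these relations and using (16) again, we obtain

$$\epsilon^{-1}\big[\epsilon^2\mathcal AU+f(U)+\epsilon(b-aU+H)\big]=2+H+E+O\big(s(1+H)\big), \tag{22}$$

where

$$E=\epsilon^{-1}q''\big(|\nabla\Phi|^2-1\big)+q'\big(\mathcal A\Phi+c_*b-2c_*\big).$$

It suffices to show that $E\ge-Cs(1+H)$. Off the layer this holds because $E$ is exponentially small.

On the layer,

$$\mathcal A\Phi=-\mathcal Az+(1+2\psi/\epsilon)\mathcal A\psi+2|\nabla\psi|^2/\epsilon .$$

For small $s$ we have $\sqrt2(1+2\psi/\epsilon)^2\le2$. By (17) and (19), the two terms of $E$ that contain $|\nabla\psi|^2$ therefore have a nonnegative sum. Hence

$$E\ge q'\big[(1+2\psi/\epsilon)\mathcal A\psi+c_*b-C_0-2c_*\big]. \tag{23}$$

Let $x$ lie in the layer, and let $\hat x\in S_t$ lie on the same ray from $o$. Their distance is $|z-t|\le\epsilon(1+|\zeta|)$. Since $\psi$ is constant along rays, $\Delta\psi=\Delta_z\psi$. By Lemma 5 and (15),

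$$\mathcal A\psi(x)=\Delta_t\psi(\hat x)+O\big(|z-t|\,\|\psi\|_{C^2}+\|\psi\|_{C^1}\big)=c_*(Gb-b)(\hat x)+O\big(s(1+|\zeta|)\big).$$

By (10), $H\le e^{Cs(1+|\zeta|)}H(x)$ along the segment from $x$ to $\hat x$. Using (10) again, together with $\psi/\epsilon\le Cs$, we get

$$\big|b(x)-(1+2\psi/\epsilon)b(\hat x)\big|\le Cs(1+|\zeta|)\,e^{Cs(1+|\zeta|)}H(x).$$

For small $s$, the decay of $q'$ in (17) absorbs the factors that grow with $|\zeta|$. Thus (23) becomes

$$E\ge q'\big[(1+2\psi/\epsilon)\,c_*Gb(\hat x)-C_0-2c_*\big]-Cs(1+H).$$

The bracket is nonnegative by Lemma 4. □

*Proof (Proposition 2)* (a) By Lemmas 2, 6 and 7 and by (21), $\operatorname{res}(U)\ge\frac32\epsilon-Ch/\epsilon$. By (4), $Ch/\epsilon\le C\epsilon/(s^2\log n)\le\epsilon/2$.

(b) By Lemma 5, both $\Phi$ and $\gamma_t$ change by at most $C|t-t'|$ between consecutive radii. Hence $|U_t-U_{t'}|\le C|t-t'|/\epsilon=Cs\epsilon\le\epsilon/6$.

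(c) We have $b\le a$. We also have $1-p\le C(1-q)$, because $p\ge q$ for $\zeta\ge0$, while $p$ is bounded and $1-q\ge1$ for $\zeta<0$. So $U\le q+C\epsilon a(1-q)\le1$. For $t=r/4$ and $z\ge r/2$ we have $a=0$, $b\le0$ and $\zeta\le-r/(16\epsilon)$. There $U\le q-\epsilon\le-1$.

(d) If $z\le t-\delta$, then $\zeta\ge1/s$, and $U\ge q(1/s)-Cs\ge0.9$. □

## 4 Accuracy under Spectral Truncation

Let $P_m$ be the orthogonal projection onto the span $V_m$ of the eigenvectors of $L$ with eigenvalue at most $\lambda$. The truncated scheme applies $P_m$ after each step of (2). This destroys the maximum principle, and on general graphs the stepsize must then shrink with $N$ [13]. In our setting no such loss occurs.

**Proposition 3 (Accuracy of the Truncated Scheme)** *Let $d\in\{2,3\}$. Proposition 1 also holds for the truncated scheme, for all $dt$ and $\lambda$ with*

$$0<dt\le\epsilon/3,\qquad (\epsilon\,dt)^{-8}\le\lambda\le(h\log N)^{-2}.$$

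*Moreover, the number of eigenvectors satisfies $m\le C\lambda^{d/2}$.*

For example, take $dt=\epsilon/3$ and $\lambda=(\epsilon\,dt)^{-8}$, which is allowed once $h\log N$ is below a fixed negative power of $n$. Then $m$ is bounded by a power of $n$, independently of $N$.

The idea is that the truncation error fits within the tolerance of Lemma 1. We need a Faber–Krahn inequality, proved in the Appendix, and its consequence by Stampacchia's level set method [17].

**Lemma 8** *With probability at least $1-N^{-2}$, every vector $v$ supported on at most a fraction $\alpha\le c$ of the nodes satisfies $\|v\|_2^2\le C(\alpha^{2/d}+h^2)\langle v,Lv\rangle$.*

**Lemma 9** *On the event of Lemma 8, for all $v$ and all $\mu\ge C$,*

$$\|v\|_\infty\le\mu^{d/4}\|v\|_2+C\big(\mu^{-1}+h^2\log N\big)\|Lv\|_\infty. \tag{24}$$

*Proof* Suppose that $\{v>t\}$ has measure at most $\alpha\le c$, and let $v_t=(v-t)_+$. Then

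$$\langle v_t,Lv_t\rangle\le\langle v_t,Lv\rangle\le\|v_t\|_1\|Lv\|_\infty,\qquad \|v_t\|_1^2\le\alpha\|v_t\|_2^2 .$$

Lemma 8 gives $\|v_t\|_1\le C\alpha(\alpha^{2/d}+h^2)\|Lv\|_\infty$. By Markov's inequality, raising $t$ by $2C(\alpha^{2/d}+h^2)\|Lv\|_\infty$ reduces the measure to at most $\alpha/2$.

By Chebyshev's inequality we may start with $t=\mu^{d/4}\|v\|_2$ and $\alpha=\mu^{-d/2}$. After at most $1+\log_2N$ halvings the set is empty. Summing the increments bounds $\max v$. The same argument applies to $-v$. □

*Proof (Proposition 3)* Let $Q=\max\{\|v\|_\infty:v\in V_m,\ \|v\|_2=1\}$. For such $v$ we have $Lv\in V_m$, so $\|Lv\|_\infty\le\lambda Q$. Apply (24) with $\mu$ a large constant multiple of $\lambda$. Since $\lambda h^2\log N\le1/\log N$, we get $Q\le C\lambda^{d/4}+Q/2$. Hence $Q\le C\lambda^{d/4}$. An orthonormal basis $\phi^1,\dots,\phi^m$ of $V_m$ satisfies $\sum_l\phi^l(i)^2\le Q^2$ at every node. Averaging over $i$ gives $m\le C\lambda^{d/2}$.

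Now let $\|v\|_\infty\le2$ and $e=(I-P_m)Rv$. Then $\|e\|_2\le2/(\tau\epsilon^2\lambda)$. Also $\tau\epsilon^2Le=(I-P_m)(v-Rv)$, so $\|Le\|_\infty\le4(1+Q)/(\tau\epsilon^2)$. We use (24) with $\mu=\lambda$, together with $d\le3$ and $\lambda^{-1/4}\le(\tau\epsilon^2)^2$:

$$\|e\|_\infty\le\frac{C\lambda^{d/4-1}}{\tau\epsilon^2}\le C\tau\epsilon^2\le\frac{\tau\epsilon}4. \tag{25}$$

Take $u_{\max}=1.1$. Condition (7) holds for $\tau\le1/3$. Suppose that $\|u^k\|_\infty\le1.1$. Then $u^{k+1}=P_mT(u^k)$, and (25) gives $\|u^{k+1}-T(u^k)\|_\infty\le\tau\epsilon/4$. Since $f(1.1)<-0.2$, order preservation and (6) give $\|T(u^k)\|_\infty\le1.1-0.2\tau$. So $\|u^{k+1}\|_\infty\le1.1$.

By induction, the hypothesis of Lemma 1 holds for all $k$, and it also holds after changing the signs of $u$ and $y$. The proof in Section 2.3 now applies without change. □

## 5 Lower Bounds

We first confirm that the rate in Propositions 1 and 3 cannot be improved for $d=2,3$. The argument is the classical one [10], adapted to our model.

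**Proposition 4 (Minimax Lower Bound)** *Let $n$ be large and $N\ge n^2$. For every classifier based on $x_1,\dots,x_N$ and $\xi_1,\dots,\xi_n$, there is a noiseless model satisfying (A1) in which the following has probability at least $1/3$: some node at distance at least $c(\log n/n)^{2/(d+1)}$ from $\Gamma$ is misclassified.*

*Proof* Let $t=(\alpha\log n/n)^{2/(d+1)}$, with $\alpha$ a small constant. On the boundary of a ball $B(o,2r)$, place $ct^{-(d-1)/2}$ disjoint smooth outward bumps of height $t$ and radius $C\sqrt t$. Add each bump to the ball independently with probability $1/2$, and call the result $\Omega_+$. For large $C$ the perturbation is small in $C^2$, so (A1) holds.

Each bump has mass at most $C\alpha\log n/n$, so it contains no labeled node with probability at least $n^{-2C\alpha}$. These events are pairwise negatively correlated. For small $\alpha$, Chebyshev's inequality shows that some bump contains no labeled node, with probability tending to one.

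Since $N\ge n^2$, with probability tending to one the first such bump contains an unlabeled node at distance at least $t/4$ from both possible boundaries. Given the data, the class of this node is a fair coin. The average probability of error is therefore at least $\frac12-o(1)$, and some choice of bumps attains this bound. □

An *averaging rule* predicts the sign of $\sum_{j\le n}K_{ij}\xi_j$ at node $i$, where the weights $K_{ij}\ge0$ sum to one over $j$ and depend only on $x_1,\dots,x_N$. Examples are Laplace learning [21], label spreading [20], heat kernel smoothing and nearest neighbor votes. These remain averaging rules if the labels are first shared as in Section 2.1.

**Proposition 5 (Lower Bound for Averaging Rules)** *Let $\theta<1$, let $n$ be large and let $N\ge2n$. For every averaging rule there is a model satisfying (A1) and (A2) in which the expected fraction of misclassified nodes is at least $cn^{-1/d}$.*

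*Proof* Choose $o$ uniformly on $\mathcal M$, independently of the points. Let $\Omega_+=B(o,2r)$. Let the labels have conditional mean $\theta$ on $\Omega_+$ and $-1$ on $\Omega_-$.

Fix $i>n$. With probability at least $1/2$, no labeled node lies within distance $\delta_0=cn^{-1/d}$ of $x_i$. Condition on a configuration of points with this property. Consider the centers $o=\exp_{x_i}((2r-t)\omega)$, where $\omega$ is a unit vector and $0<t<\alpha\delta_0$. For these centers $x_i\in\Omega_+$, and on this set the law of $o$ dominates $c\,dt\,d\omega$.

Write $x_j=\exp_{x_i}v$ with $|v|=\operatorname{dist}(x_i,x_j)\ge\delta_0$. If $x_j\in\Omega_+$, convexity of the distance to $o$ gives $v\cdot\omega>-t$. For uniform $\omega$ this has probability at most $\frac12+C\alpha$. So, for small $\alpha$, the mean of $\sum_jK_{ij}\xi_j$ over $\omega$ and the labels is at most

$$\theta\big(\tfrac12+C\alpha\big)-\big(\tfrac12-C\alpha\big)\le-\frac{1-\theta}4 .$$

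The sum is at least $-1$, so it is negative with probability at least $(1-\theta)/4$. Integrating over $t$ shows that node $i$ is misclassified with probability at least $cn^{-1/d}$. Sum over $i>n$, and choose a center $o$ that attains the average. □

Since $\beta>1/d$, the expected error $O(\delta)$ of the Allen–Cahn scheme is smaller than this by a power of $n$, for every $d\ge2$.

## 6 Discussion

In the model of Section 2.1, the maximum principle that makes the graph Allen–Cahn scheme stable also determines its accuracy. Wrong labels do not pin the interface, and in dimensions two and three the iterates locate the class boundary as well as any method can. The graph and the fidelity patches are isotropic. The averaging along the boundary, which the optimal rate requires, is carried out by surface tension.

Our results have several limitations. The initial condition must be correct far from the boundary, so the uniformly random initialization used in the experiments of [13] is not covered. The constants in (3) depend on the model, and we have not optimized the powers of $n$ required of $N$ and $m$. For $d\ge4$ we do not reach the minimax rate: our construction needs a single label to displace the interface by less than its width, and this forces $n\delta^{d-1}\gtrsim\log n$. Finally, the proof relies on order preservation, so the multiclass scheme would need a different argument.

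## 7 Appendix

*Proof (Lemma 2)* Fix $i$ and condition on $x_i$. Let $v_j$ be the $g_0$-normal coordinates at $x_i$ of a neighbor $x_j$. Then $|x_i-x_j|=|v_j|+O(h^3)$, and the volume element is $1+O(h^2)$. Since $J$ is Lipschitz, $J(|x_i-x_j|/h)=J(|v_j|/h)+O(h^2)$. Expanding $\rho$ to first order shows that the sums

$$\sum_jw_{ij}v_j,\qquad \sum_jw_{ij}\,v_j\otimes v_j,\qquad \sum_jw_{ij}|v_j|^3$$

have means $2\nabla_0\rho(x_i)+O(h)$, $\ 2\rho(x_i)I+O(h)$ and $O(h)$ respectively.

In each sum the terms are bounded by $C/(Nh^{d+1})$, and the total variance is at most $C/(Nh^{d+2})$. By Bernstein's inequality and (4), all three sums lie within $Ch$ of their means with probability at least $1-N^{-3}$. Take a union bound over $i$.

On the resulting event, Taylor's formula gives, for every $\phi$,

$$-L\phi(i)=\big(\rho\Delta_0\phi+2\nabla_0\rho\cdot\nabla_0\phi\big)(x_i)+O\big(h\|\phi\|_{C^3}\big).$$

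Finally, $\rho\Delta_0$ differs from the Laplacian of $g=\rho^{-1}g_0$ by a smooth vector field. □

*Proof (Lemma 8)* Take a maximal $h/10$-separated set $\{o_l\}$ in $\mathcal M$ for the Euclidean distance. Its Voronoi cells have volume comparable to $h^d$. By Chernoff's bound and (4), with probability at least $1-N^{-2}$ every cell contains between $cNh^d$ and $CNh^d$ nodes.

Write $l\sim l'$ if $|o_l-o_{l'}|\le3h/10$. Nodes in two such cells are within $h/2$ of each other, so they are joined with weight at least $c/(Nh^{d+2})$. Let $\bar v_l$ be the average of $v$ over the nodes of cell $l$, and put $\mathcal E=\langle v,Lv\rangle$. Jensen's inequality gives

$$\frac1N\sum_l\sum_{i\in\text{cell }l}(v(i)-\bar v_l)^2+h^d\sum_{l\sim l'}(\bar v_l-\bar v_{l'})^2\le Ch^2\mathcal E .$$

Choose a partition of unity $\{\varphi_l\}$, with $\varphi_l$ supported within $h/5$ of $o_l$ and $|\nabla\varphi_l|\le C/h$. Let $\tilde v=\sum_l\bar v_l\varphi_l$. On cell $l$ we have $|\tilde v-\bar v_l|+h|\nabla\tilde v|\le C\max_{l'\sim l}|\bar v_{l'}-\bar v_l|$. Therefore

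$$\|\nabla\tilde v\|_{L^2}^2\le C\mathcal E,\qquad \|\tilde v\|_{L^1}\le C\|v\|_1,\qquad \|v\|_2^2\le C\|\tilde v\|_{L^2}^2+Ch^2\mathcal E .$$

Nash's inequality on $\mathcal M$ states that $\|\tilde v\|_{L^2}^2\le t\|\nabla\tilde v\|_{L^2}^2+Ct^{-d/2}\|\tilde v\|_{L^1}^2$ for $0<t\le1$. Since $\|v\|_1^2\le\alpha\|v\|_2^2$, we obtain

$$\|v\|_2^2\le C(t+h^2)\mathcal E+Ct^{-d/2}\alpha\|v\|_2^2 .$$

Take $t$ to be a large constant multiple of $\alpha^{2/d}$, which is at most $1$ for $\alpha\le c$. The last term is then absorbed into the left side. □
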